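# A Common-Reward Proof of the Policy Gradient Theorem for Reward Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward volatility is the variance of the one-step reward under the discounted occupancy measure of a policy. The main theorem of Bisi et al. (2019) is a policy gradient formula for this risk measure. Volatility is the average of a reward that depends on the policy, so the existing proofs produce an extra term, involving the expected return, and must then show that it does not contribute. We give a proof in which this term never arises: the volatilities of any two policies are averages of one and the same reward. One telescoping sum then gives their difference exactly, and one limit gives the gradient. The proof is self-contained, holds on general state and action spaces, and uses neither the derivative of the expected return nor that of any value function. The same telescoping sum proves the improvement bound behind the TRVO algorithm.

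## 1 Introduction

Reinforcement Learning (RL) usually maximizes an expected return, but in applications such as trading the fluctuations of single rewards also matter. Bisi et al. (2019) measure them by the *reward volatility* $\nu_\pi^2$, the discounted average of $(\mathcal R-J_\pi)^2$, where $J_\pi$ is the discounted average of the reward $\mathcal R$ under policy $\pi$. Their main result (Theorem 2 there) is that $\nu_\pi^2$ obeys a Policy Gradient Theorem (PGT) of the classical form (Sutton et al. 2000), as though $J_\pi$ were a constant.

The existing proofs account for the variation of $J_\pi$ explicitly. The original one differentiates a Bellman equation, solves the resulting recursion and cancels a multiple of $\nabla J_\pi$. The shortest one we know freezes the mean, applies the classical PGT, and shows that the error caused by freezing is of second order.

Our contribution is a proof with no such correction. Given two policies $\pi$ and $\tilde\pi$, the reward

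$$c=(\mathcal R-J_\pi)(\mathcal R-J_{\tilde\pi})$$

has average $\nu_\pi^2$ under $\pi$ and average $\nu_{\tilde\pi}^2$ under $\tilde\pi$. Comparing two volatilities is therefore the same as comparing two ordinary returns. To pass to the gradient, we only need $J$ to be continuous.

Section 2 fixes the notation, and Section 3 introduces the common reward. The main theorem is in Section 4. Section 5 treats the trust-region bound of Bisi et al., whose printed statement needs a correction. Section 6 compares our argument with earlier ones. The complete proof of the main theorem occupies Appendices A.1–A.3.

## 2 Preliminaries

Let $\langle\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma,\mu\rangle$ be a Markov Decision Process (MDP) with measurable state and action spaces, transition kernel $\mathcal P$, reward $|\mathcal R|\le R_{\max}$, discount $\gamma\in[0,1)$ and initial distribution $\mu$. A policy $\pi(a|s)$ is a probability density with respect to a fixed $\sigma$-finite measure $\mathrm da$, such as Lebesgue or counting measure. All functions are measurable, and $\mathbb E_\pi$ denotes expectation over the trajectories $(s_0,a_0,s_1,a_1,\dots)$ generated by $\pi$.

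The state-occupancy measure is the probability distribution

$$d_{\mu,\pi}(B):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t\in B),$$

and we abbreviate $\mathrm dm_\pi:=d_{\mu,\pi}(\mathrm ds)\,\mathrm da$. Any bounded $f:\mathcal S\times\mathcal A\to\mathbb R$ can serve as a reward. Its average and its action-value function are

$$\langle f\rangle_\pi:=\int\pi f\,\mathrm dm_\pi=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\Big],\tag{1}$$

$$Q^f_\pi(s,a):=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big].$$

In particular, $J_\pi:=\langle\mathcal R\rangle_\pi$ is the normalized expected return.

### 2.1 Differentiable policies

Consider a family $\pi_\theta$, fix an interior point $\theta$ of the parameter set $\Theta\subseteq\mathbb R^n$, and write $\pi=\pi_\theta$. We call the family *differentiable at $\theta$* if $\pi_\theta(a|s)$ is differentiable there for each $(s,a)$ and

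$$\int\big|\pi_{\theta+h}-\pi_\theta-h^\top\nabla\pi_\theta\big|\,\mathrm dm_\pi=o(\|h\|)\qquad\text{as }h\to0.\tag{2}$$

Taking $h$ along the coordinate axes shows that $\nabla\pi_\theta$ is then $m_\pi$-integrable. A zero of the density is a minimum, so $\nabla\pi_\theta$ vanishes wherever $\pi_\theta$ does. We may thus write $\nabla\pi_\theta=\pi_\theta\nabla\log\pi_\theta$ everywhere.

Bisi et al. leave regularity implicit and differentiate under the integral sign freely. Condition (2) says exactly that this is allowed for bounded integrands over a single step, with the state distribution held fixed. It is automatic in finite MDPs and holds for the smoothing policies they consider. Without it, the gradient formula can fail. These remarks are justified in Appendix B, on which the proofs do not depend.

## 3 Risk Measures

Following Bisi et al., define the reward volatility and, for $\lambda\ge0$, the mean-volatility objective:

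$$\nu_\pi^2:=\big\langle(\mathcal R-J_\pi)^2\big\rangle_\pi,\qquad\eta_\pi:=J_\pi-\lambda\nu_\pi^2.$$

The square has two factors, and it is enough to center one of them correctly. The other is then free to serve a second policy.

**Lemma 1 (Common Reward).** *For any policies $\pi$ and $\tilde\pi$, the function $c:=(\mathcal R-J_\pi)(\mathcal R-J_{\tilde\pi})$ satisfies*

$$\langle c\rangle_\pi=\nu_\pi^2\qquad\text{and}\qquad\langle c\rangle_{\tilde\pi}=\nu_{\tilde\pi}^2.$$

As an example, take one state and two actions with rewards $0$ and $1$. Let $\pi$ and $\tilde\pi$ earn the reward $1$ with probabilities $p$ and $q$. Working with the frozen reward $(\mathcal R-p)^2$ gives

$$\nu_{\tilde\pi}^2-\nu_\pi^2=(q-p)(1-2p)-(q-p)^2,$$

where the square is a correction for the wrong centering. The common reward takes the values $pq$ and $(1-p)(1-q)$, and gives the difference directly as $(q-p)(1-p-q)$. The correction is harmless in this example. In a general MDP it equals $(J_{\tilde\pi}-J_\pi)^2$, and discarding it requires a separate sensitivity result for $J$.

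## 4 Risk-Averse Policy Gradient

For a fixed reward, two policies are compared by the performance difference identity of Kakade and Langford (2002), which we prove in the following form.

**Lemma 2 (Performance Difference).** *For any policies $\pi,\tilde\pi$ and any bounded $f$,*

$$\langle f\rangle_{\tilde\pi}-\langle f\rangle_\pi=\int(\tilde\pi-\pi)\,Q^f_{\tilde\pi}\,\mathrm dm_\pi.$$

The function $f$ may be chosen after the two policies. Taking $f=c$ gives

$$\nu_{\tilde\pi}^2-\nu_\pi^2=\int(\tilde\pi-\pi)\,Q^c_{\tilde\pi}\,\mathrm dm_\pi.\tag{3}$$

This identity has no remainder, and the small factor $\tilde\pi-\pi$ is already isolated. To differentiate it, we only need the limit of the other factor. That limit is the *action-volatility* function, defined together with the *state-volatility* function by

$$X_\pi:=Q_\pi^{(\mathcal R-J_\pi)^2},\qquad W_\pi(s):=\int\pi(a|s)X_\pi(s,a)\,\mathrm da.$$

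We also set $Q^\lambda_\pi:=Q^{\mathcal R}_\pi-\lambda X_\pi$.

**Theorem 3 (Reward Volatility PGT; Bisi et al. 2019).** *Every policy satisfies*

$$\nu_\pi^2=(1-\gamma)\int W_\pi(s)\,\mu(\mathrm ds).\tag{4}$$

*If the policy family is differentiable at $\theta$, then $\nu^2$ and $\eta$ are differentiable at $\theta$, with*

$$\nabla\nu_\pi^2=\mathbb E_{s\sim d_{\mu,\pi},\,a\sim\pi(\cdot|s)}\big[\nabla\log\pi_\theta(a|s)\,X_\pi(s,a)\big],\tag{5}$$

$$\nabla\eta_\pi=\mathbb E_{s\sim d_{\mu,\pi},\,a\sim\pi(\cdot|s)}\big[\nabla\log\pi_\theta(a|s)\,Q^\lambda_\pi(s,a)\big].\tag{6}$$

The existence of these gradients is part of the conclusion. No differentiability is assumed for $J_\pi$, $X_\pi$, $W_\pi$ or $d_{\mu,\pi}$. The classical PGT is not used, and it follows as the case $\lambda=0$ of (6).

## 5 Trust Region Volatility Optimization

The TRVO algorithm of Bisi et al. maximizes a surrogate objective minus a Kullback–Leibler penalty. The advantage function and the surrogate are

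$$A^\lambda_\pi(s,a):=Q^\lambda_\pi(s,a)-\int\pi(a'|s)Q^\lambda_\pi(s,a')\,\mathrm da',\qquad L^\lambda_\pi(\tilde\pi):=\eta_\pi+\int\tilde\pi A^\lambda_\pi\,\mathrm dm_\pi.$$

We measure the distance between the policies by

$$\delta:=\sup_s\int|\tilde\pi(a|s)-\pi(a|s)|\,\mathrm da,\qquad D^{\max}_{KL}:=\sup_sD_{KL}\big(\pi(\cdot|s)\,\|\,\tilde\pi(\cdot|s)\big),$$

and the size of the advantage by

$$\epsilon:=\sup_{s,a}|A^\lambda_\pi(s,a)|,\qquad\bar\epsilon:=\sup_s\Big|\int\tilde\pi(a|s)A^\lambda_\pi(s,a)\,\mathrm da\Big|.$$

Two applications of Lemma 2 give the improvement guarantee.

**Theorem 4 (TRVO Bound).** *For any policies $\pi,\tilde\pi$ with $D^{\max}_{KL}<\infty$,*

$$L^\lambda_\pi(\tilde\pi)-\eta_{\tilde\pi}\le\frac{\gamma\,\bar\epsilon\,\delta}{1-\gamma}\le\frac{2\epsilon\gamma}{1-\gamma}D^{\max}_{KL}.\tag{7}$$

The last expression is the penalty in Algorithm 2 of Bisi et al. Their Theorem 5 is printed with $\bar\epsilon$ in place of $\epsilon$ in that expression. In this form it is false for every $\gamma\in(0,1)$ and $\lambda\ge0$.

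To see this, let $\mathcal S=\mathcal A=\{-1,1\}$, let the next state equal the action, and put $\mathcal R(s,a)=-sa$. Take $\mu$ and $\pi$ uniform, and $\tilde\pi(a|s)=(1+xa)/2$ with $0<x<1$. Since $J_\pi=0$ and $\mathcal R^2=1$, we get $A^\lambda_\pi=\mathcal R$, $\bar\epsilon=x$ and $L^\lambda_\pi(\tilde\pi)=-\lambda$. Under $\tilde\pi$, the expected reward is $0$ at time zero and $-x^2$ afterwards. Hence $J_{\tilde\pi}=-\gamma x^2$, $\nu^2_{\tilde\pi}=1-\gamma^2x^4$, and

$$L^\lambda_\pi(\tilde\pi)-\eta_{\tilde\pi}=\gamma x^2-\lambda\gamma^2x^4,\qquad\bar\epsilon\,D^{\max}_{KL}=-\tfrac x2\log(1-x^2)=O(x^3).$$

The printed bound therefore fails for small $x$.

## 6 Related Works

The proof draws on two lines of work: sensitivity formulas for returns, and their extensions to variances.

In the first line, Lemma 2 is due to Kakade and Langford (2002), and its telescoping proof is standard (see Kakade 2003). Obtaining a derivative as the limit of a difference formula is a basic device of sensitivity-based optimization (Cao 2007). Suh et al. (2022) and Cheng, Guo, and Zhang (2025) use it for policy gradients on continuous spaces. The estimates in Theorem 4 adapt those of Schulman et al. (2015) and Achiam (2016). We claim none of these ideas as new.

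The second line offers three routes to Theorem 3.

*Differentiating the Bellman equation.* Bisi et al. (2019) derive a recursion for $\nabla W_\pi$, solve it with a lemma on discounted kernels, and cancel the terms containing $\nabla J_\pi$. Cacciamani et al. (2026) follow the same plan, by induction, for a time-inhomogeneous volatility. These arguments presuppose that the value functions are differentiable and that their derivatives can be moved through the recursion.

*Differentiating the occupancy measure.* Kumar et al. (2022) prove a PGT for differentiable functions of the occupancy measure, which covers volatility in finite MDPs. They apply the product rule to trajectory probabilities, rearrange the resulting sums, and conclude by the chain rule.

*Freezing the mean.* The simplest earlier route we know uses the identity

$$\nu^2_{\tilde\pi}=\big\langle(\mathcal R-y)^2\big\rangle_{\tilde\pi}-(J_{\tilde\pi}-y)^2.\tag{8}$$

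It underlies the pseudo-mean method (Xia 2020; Ma, Ma, and Xia 2022) and the dual formulation of Zhang, Liu, and Whiteson (2021). With $y=J_\pi$, Theorem 3 is a quick corollary of the classical PGT, but all the analysis then lies in that theorem. Written out in full, this route proves the classical PGT, applies it to the first term of (8), and needs a second application, or a rate estimate for $J$, to discard the square. Continuity of $J$ does not suffice for that last step.

Our proof has only the two steps of a direct proof of the classical PGT: a telescoping sum and a limit. Each is performed once, on the common reward. The reduction to the risk-neutral theorem, the correction term and the estimate of that term are all removed. The only cost is to observe that $c$ converges uniformly.

The closest statement to (3) that we know is Equation (14) of Ma, Ma, and Xia (2022), a difference formula for deterministic policies in finite MDPs with a free pseudo mean $y$ and two squared corrections. These would cancel at $y=(J_\pi+J_{\tilde\pi})/2$, where $(\mathcal R-y)^2$ differs from $c$ by a constant. Those authors instead keep $y$ fixed, and their derivative formula (15) contains the derivative of the mean.

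Products of deviations from two centers also occur in the running-variance update of Welford (1962) and in Lemma 3 of Bisi et al., where the centers are independent estimates of one mean. What is new here, to our knowledge, is to center at the means of the two policies being compared and to derive the gradient from the resulting exact identity.

## 7 Conclusions

Volatility is in general not the return of a single reward for all policies at once, but it is for any two of them. Since a derivative only compares two policies at a time, this is enough. The reward-volatility PGT thus has the same proof as the risk-neutral one, with Lemma 1 as the only added ingredient.

## A Proofs

### A.1 Common reward

**Proof of Lemma 1.** The difference $c-(\mathcal R-J_\pi)^2$ is a constant multiple of $\mathcal R-J_\pi$, whose average under $\pi$ is zero. Hence $\langle c\rangle_\pi=\nu^2_\pi$. The second identity follows by symmetry. ∎

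### A.2 Performance difference

**Proof of Lemma 2.** Let $u_k$ be the expectation of $(1-\gamma)\sum_t\gamma^tf(s_t,a_t)$ when $a_0,\dots,a_{k-1}$ are drawn from $\pi$ and all later actions from $\tilde\pi$. Then $u_0=\langle f\rangle_{\tilde\pi}$ and $|u_k-\langle f\rangle_\pi|\le2\gamma^k\sup|f|$. The processes defining $u_k$ and $u_{k+1}$ differ only in the rule for drawing $a_k$, so

$$u_k-u_{k+1}=(1-\gamma)\gamma^k\,\mathbb E_\pi\Big[\int\big(\tilde\pi(a|s_k)-\pi(a|s_k)\big)\,Q^f_{\tilde\pi}(s_k,a)\,\mathrm da\Big].$$

Summing over $k\ge0$ gives the claim. ∎

### A.3 Risk-averse policy gradient theorem

Besides dominated convergence, we use only Scheffé's lemma: probability densities $p_h$ that converge pointwise to a probability density $p$ also converge in $L^1$. This is itself dominated convergence, applied to $\int|p-p_h|=2\int(p-p_h)^+$.

**Proof of Theorem 3.** Equation (4) is (1) for $f=(\mathcal R-J_\pi)^2$, conditioned on $s_0$.

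Put $\tilde\pi=\pi_{\theta+h}$. Lemmas 1 and 2 give (3). Since $|Q^c_{\tilde\pi}|\le4R_{\max}^2/(1-\gamma)$, condition (2) turns it into

$$\nu^2_{\tilde\pi}-\nu^2_\pi=h^\top\!\int\nabla\pi_\theta\;Q^c_{\tilde\pi}\,\mathrm dm_\pi+o(\|h\|).\tag{9}$$

Let $h\to0$. Under $\tilde\pi$, the trajectory up to a fixed time $T$ has density $\prod_{t\le T}\tilde\pi(a_t|s_t)$ with respect to a measure that does not depend on $h$. By Scheffé's lemma, its law converges in total variation to its law under $\pi$. The same holds from any fixed start $(s_0,a_0)$, omitting the factor $t=0$. Times after $T$ contribute $O(\gamma^T)$ to our discounted sums, uniformly in $h$. It follows in turn that $J_{\tilde\pi}\to J_\pi$, that $c\to(\mathcal R-J_\pi)^2$ uniformly, and that $Q^c_{\tilde\pi}\to X_\pi$ pointwise.

By dominated convergence, the integral in (9) tends to $\int\nabla\pi_\theta\,X_\pi\,\mathrm dm_\pi$. This proves differentiability and (5). The same argument with $\mathcal R-\lambda c$ in place of $c$ proves (6). ∎

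### A.4 Trust Region Volatility Optimization

**Proof of Theorem 4.** Let $f=\mathcal R-\lambda(\mathcal R-J_\pi)^2$. Then $Q^f_\pi=Q^\lambda_\pi$ and $\langle f\rangle_\pi=\eta_\pi$. Also $\langle f\rangle_{\tilde\pi}\le\eta_{\tilde\pi}$, because the mean minimizes the mean squared deviation. Define a function of the state by

$$g:=\int\tilde\pi A^\lambda_\pi\,\mathrm da=\int(\tilde\pi-\pi)A^\lambda_\pi\,\mathrm da=\int(\tilde\pi-\pi)Q^f_\pi\,\mathrm da.$$

The first two forms show that $L^\lambda_\pi(\tilde\pi)=\eta_\pi+\langle g\rangle_\pi$ and $\sup|g|=\bar\epsilon\le\epsilon\delta$. By the third form and Lemma 2 with the policies exchanged, $\langle f\rangle_{\tilde\pi}=\eta_\pi+\langle g\rangle_{\tilde\pi}$. Applying Lemma 2 to $g$ now gives

$$L^\lambda_\pi(\tilde\pi)-\eta_{\tilde\pi}\le\langle g\rangle_\pi-\langle g\rangle_{\tilde\pi}=\int(\pi-\tilde\pi)\big(Q^g_{\tilde\pi}-g\big)\,\mathrm dm_\pi\le\delta\,\frac{\gamma\bar\epsilon}{1-\gamma}.$$

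Here subtracting $g$ changes nothing, since $g$ does not depend on the action, and $Q^g_{\tilde\pi}-g$ contains only the terms with $t\ge1$. Finally, Pinsker's inequality $\|p-q\|_1^2\le2D_{KL}(p\|q)$ gives $\bar\epsilon\delta\le\epsilon\delta^2\le2\epsilon D^{\max}_{KL}$. ∎

## B Differentiation under the Integral Sign

This appendix supports the remarks on condition (2) in Section 2.1.

**Proposition 5.** *Suppose that $\pi_\theta(a|s)$ is differentiable at $\theta$ for each $(s,a)$, with $m_\pi$-integrable gradient. Then (2) holds if and only if, for every bounded $f$, the map $h\mapsto\int\pi_{\theta+h}f\,\mathrm dm_\pi$ is differentiable at $0$ with gradient $\int\nabla\pi_\theta f\,\mathrm dm_\pi$.*

**Proof.** The forward implication is immediate. For the converse, take nonzero $h_k\to0$ and set

$$e_k=\big(\pi_{\theta+h_k}-\pi_\theta-h_k^\top\nabla\pi_\theta\big)/\|h_k\|.$$

Then $e_k\to0$ pointwise, and $\int_Be_k\,\mathrm dm_\pi\to0$ for every measurable $B$. Since $m_\pi$ is $\sigma$-finite, we may replace it by an equivalent probability measure $m$, dividing $e_k$ by the density of $m$.

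The Vitali–Hahn–Saks theorem states that, if the integrals of integrable functions $e_k$ over every measurable set converge to finite limits, then $\sup_k\int_B|e_k|\,\mathrm dm\to0$ as $m(B)\to0$. By Egorov's theorem, $e_k\to0$ uniformly outside sets of arbitrarily small measure. Together these give $\int|e_k|\,\mathrm dm\to0$, which is (2). ∎

**Smoothing policies.** The policies in Appendix B of Bisi et al. are twice differentiable and satisfy $\mathbb E_a\|\nabla\log\pi_\theta\|^2\le\kappa$ and $\mathbb E_a\|\nabla^2\log\pi_\theta\|\le\xi$ for all states and parameters. Since

$$\nabla^2\pi_\theta=\pi_\theta\big(\nabla\log\pi_\theta\,\nabla^\top\!\log\pi_\theta+\nabla^2\log\pi_\theta\big),$$

we have $\int\|\nabla^2\pi_\theta\|\,\mathrm da\le\kappa+\xi$. Taylor's formula with integral remainder then bounds the left side of (2) by $(\kappa+\xi)\|h\|^2/2$.

**Pointwise smoothness is not enough.** Take absorbing states $s=1,2,\dots$ with $\mu(s)=2^{-s}$, actions $a\in\{0,1\}$, reward $\mathcal R=a$, and

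$$\pi_\theta(1|s)=\tfrac14+\tfrac18\sin^2(2^s\theta).$$

At $\theta=0$ the score vanishes, so the right side of (5) is zero. However, $J_{\pi_\theta}\in[\frac14,\frac38]$, and for $\theta=2^{-k}$ the state $s=k$ alone gives $J_{\pi_\theta}-\frac14\ge\frac18\theta\sin^2 1$. Therefore

$$\nu^2_{\pi_\theta}-\nu^2_{\pi_0}=\big(J_{\pi_\theta}-\tfrac14\big)\big(\tfrac34-J_{\pi_\theta}\big)\ge\tfrac3{64}\,\theta\sin^2 1$$

along this sequence, and (5) fails. Every proof of the theorem thus needs some condition of this kind.
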